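# FAST PROJECTION IN DIAGONALLY DOMINANT METRICS FOR VARIATIONAL INEQUALITIES ON PRODUCTS OF LOW-DIMENSIONAL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

L. Zanni (1994) showed that Dafermos' method for an affine variational inequality can converge quickly in spite of ill-conditioning if its projections use the metric of the symmetric part. Each step is then a constrained problem of full size. We bound the cost of this step when the feasible set is a product of $n$ arbitrary closed convex subsets of $\mathbb R^d$ and the metric is $G\otimes I_d$, where $G$ is symmetric, positive definite and diagonally dominant, with $m$ nonzero entries.

Suppose that $d=n^{o(1)}$ and that the condition number of $G$ is $n^{O(1)}$. Then a randomized algorithm reduces the error by a factor $\varepsilon$ with $m^{1+o(1)}\log(2/\varepsilon)$ real arithmetic operations and $n^{o(1)}\log(2/\varepsilon)$ Euclidean projections onto each factor. The normal cones of the factors may be replaced by any maximal monotone operators. A variational inequality whose function has ratio $\beta$ between its Lipschitz and strong monotonicity constants in this metric is solved at $O(\beta\log2\beta)$ times this cost, plus $O(\beta\log(2/\varepsilon))$ function evaluations. The main tool is a representation of the metric by a shallow tree in which every variable has a few weighted copies. We also prove that deterministic methods need $\Omega(nd)$ Euclidean projections in the worst case.

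## 1. Introduction.

Let $\mathscr K_1,\dots,\mathscr K_n$ be nonempty closed convex subsets of $\mathbb R^d$ and let $\mathscr K=\mathscr K_1\times\dots\times\mathscr K_n$. Given $C:\mathbb R^{nd}\to\mathbb R^{nd}$, we study the problem

$$h\in\mathscr K,\qquad\langle C(h),f-h\rangle\ge0,\qquad\forall f\in\mathscr K.\tag{1.1}$$

Product sets occur in traffic assignment and in games [8],[20], and in discretized boundary value problems with pointwise constraints. We assume that the Euclidean projection onto each factor is available.

Let $C(f)=Jf+b$, with positive definite symmetric part $J_s$, and put $B=J_s^{-1/2}JJ_s^{-1/2}$. Zanni [25] proved that the projection method of Dafermos [8], with metric $J_s$ and step $\|B\|^{-2}$, contracts by the factor $(1-\|B\|^{-2})^{1/2}$. The number of steps thus depends only on the relative asymmetry of $J$. The ill-conditioning has moved into the steps, since a projection in the metric $J_s$ does not split over the factors. Indeed, for symmetric $J$ the first step is the original problem. It is natural to ask when the preconditioning also reduces the total work.

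We answer this question for couplings of network type. Let $G$ be a symmetric $n\times n$ matrix with $m$ nonzero entries such that

$$G_{ii}\ge\sum_{j\ne i}|G_{ij}|\quad\forall i,\qquad I\preceq G\preceq\kappa I,\tag{1.2}$$

with $\kappa$ known. A matrix acts on block vectors through its Kronecker product with $I_d$, and $\|f\|_G=\langle f,Gf\rangle^{1/2}$. Projection onto $\mathscr K$ in this norm is a case of the inclusion

$$Gf+A(f)\ni r,\qquad A(f)=A_1(f_1)\times\dots\times A_n(f_n),\tag{1.3}$$

where each $A_i$ is maximal monotone on $\mathbb R^d$. A *local call* is an evaluation of a resolvent $(I+\lambda A_i)^{-1}$, $\lambda>0$. If $A_i$ is the normal cone of $\mathscr K_i$, this is a Euclidean projection onto $\mathscr K_i$. An *operation* is an exact arithmetic operation, comparison or square root.

The earlier methods for the projection problem fall into four groups.

(i) Accelerated gradient projection applies to arbitrary factors and takes $O(\sqrt\kappa\log(\kappa/\varepsilon))$ sweeps [19].

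(ii) If self-concordant barriers are available, interior point methods [19] can be combined with the solver of [15]. For fixed $d$ this costs $m\sqrt n$ operations, up to logarithms. The cutting plane method of [9] needs a nearly linear number of oracle calls for decomposable convex programs, but has no comparable bound on its arithmetic.

(iii) Multigrid methods apply to problems on hierarchies of meshes. Their global estimates for obstacle problems are polylogarithmic in two space dimensions and deteriorate in three [2],[12].

(iv) For $d=1$, Chen, Peng and Wang [6] minimize a Laplacian quadratic over an orthant in nearly linear time, and the convex flow algorithm of [5] treats other scalar convex terms in almost linear time. The paper [6] is the closest to ours. It eliminates vertices and then simplifies the resulting convex functions of one real variable by rounding their breakpoints.

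To our knowledge, no almost linear bound was available on general graphs for arbitrary convex factors of any dimension $d\ge2$. Put

$$N=16nd\kappa,\qquad\Gamma=\exp\Big(c\sqrt{\log N\,\log(d\log N)}\Big),\tag{1.4}$$

where $c$ is a sufficiently large absolute constant. Then $\Gamma=n^{o(1)}$ whenever $\kappa=n^{O(1)}$ and $d=n^{o(1)}$. Our main result, Theorem 3.1, says that after a randomized preprocessing of $G$ the error in (1.3) can be reduced by a factor $\varepsilon$ with

$$m\Gamma\log(2/\varepsilon)\ \text{ operations}\qquad\text{and}\qquad\Gamma\log(2/\varepsilon)\ \text{ local calls to each }A_i.$$

We need no order structure, barrier or constraint qualification, and the $A_i$ need not be subdifferentials.

The proof transforms the problem, as in [25], but the transformation increases the number of variables. Each $f_i$ is replaced by a few copies, placed at the leaves of a tree of small depth. The new problem is well conditioned in the metric of the tree, and a projection in that metric reduces to nested monotone equations in $\mathbb R^d$.

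Several ingredients come from elsewhere. Multilevel preconditioners and fictitious spaces are due to [4] and [18]. Tree preconditioners with auxiliary nodes and the doubling of a signed graph are in [13]. Trees representing the cuts of a graph appear in [21] and, with small depth, in [11]. Copies of vertices are used for metric embeddings in [3]. Cutoff functions obtained from resolvents are known in heat kernel theory [1]. What we add is a stable hierarchy of sparse partitions of unity on every weighted graph, and its use to lift constraints exactly.

In Section 2 we construct the tree. In Section 3 we bound the cost of solving (1.3) and (1.1). Section 4 contains two classes of examples and the lower bound in terms of $d$.

## 2. On the representation of a diagonally dominant metric by a tree.

In this section vectors have scalar components, and products of vectors are componentwise. We set $\ell=\lceil\log_2N\rceil$.

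Following [13], define a weighted graph on $V=\{\pm1,\dots,\pm n\}$. For $i<j$ with $G_{ij}\ne0$, let $\eta=-\operatorname{sign}G_{ij}$ and give weight $|G_{ij}|/2$ to the edges $\{i,\eta j\}$ and $\{-i,-\eta j\}$. Give weight $\frac14(G_{ii}-\sum_{j\ne i}|G_{ij}|)$ to $\{i,-i\}$. Let $L$ be the Laplacian of this graph and

$$\mathcal E(v)=\langle v,Lv\rangle=\sum_{\{i,j\}}w_{ij}(v_i-v_j)^2.$$

We have $L_{ii}\le\kappa/2$. We identify $u\in\mathbb R^n$ with its odd extension, $u_{-i}=-u_i$. Then

$$\mathcal E(u)=\|u\|_G^2,\qquad\|v^{\rm odd}\|_G^2\le\mathcal E(v)\quad\forall v\in\mathbb R^V,\tag{2.1}$$

where $v_i^{\rm odd}=(v_i-v_{-i})/2$. The inequality holds because $\mathcal E$ is convex and invariant under $(v_i)\mapsto(-v_{-i})$.

We use the following published results.

**(T1)** [10] Given a weighted graph with $M$ edges and no isolated vertex, let $W$ be the Schur complement of its Laplacian onto a given set of vertices. With probability at least $1-\delta$, one finds in $M\log^{O(1)}(M/\delta)$ operations a Laplacian $\tilde W$ such that $W/2\preceq\tilde W\preceq2W$. (Connected components are treated separately.)

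**(T2)** [22] Given an unweighted graph with $M$ edges and $\phi\in(0,1)$, one finds in $O(\phi^{-1}M\log^4M)$ operations, with probability at least $1-1/M$, a vertex partition that cuts $O(\phi M\log^3M)$ edges and whose parts induce graphs of conductance at least $\phi$.

**(T3)** [23] A positive definite, symmetric, diagonally dominant system with $M$ nonzero entries is solved to relative error $\zeta$ in the energy norm, with probability at least $1-\delta$, in $M\log^{O(1)}(M/\delta)\log(2/\zeta)$ operations.

We also use Cheeger's inequality [7]: in an unweighted graph of conductance at least $\phi$,

$$\min_{z\in\mathbb R}\sum_i\deg(i)(u_i-z)^2\le2\phi^{-2}\sum_{\{i,j\}}(u_i-u_j)^2.$$

For a positive vector $\sigma$ and $U\subset V$, write $\sigma(U)=\sum_{i\in U}\sigma_i$ and $u_U=\sigma(U)^{-1}\sum_{i\in U}\sigma_iu_i$. We first need a weighted form of (T2).

**Lemma 2.1.** *Let $\tilde W$ be the Laplacian of a graph on $V$ with $M$ edges, with $\tilde W_{ii}\le2\sigma_i$ for all $i$. Let $0<\epsilon<1$ and $M_1=(M+|V|)/\epsilon$. With probability at least $1-\epsilon/|V|$, one finds in $O(\epsilon^{-1}M_1\log^7M_1)$ operations a partition $\mathcal P$ of $V$ which cuts edges of total weight at most $\epsilon\sigma(V)$ and satisfies*

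$$\sum_{U\in\mathcal P}\sum_{i\in U}\sigma_i(u_i-u_U)^2\le O(\epsilon^{-2}\log^6M_1)\,\langle u,\tilde Wu\rangle,\qquad\forall u\in\mathbb R^V.\tag{2.2}$$

*Proof.* Let $\upsilon=\sigma(V)/(2M_1)$. Replace each edge of weight $\tilde w$ by $\lfloor\tilde w/\upsilon\rfloor$ paths of length two, and attach $\lceil\sigma_i/\upsilon\rceil$ pendant edges to each $i\in V$. The total edge weight is at most $\sigma(V)$, so the resulting unweighted graph has between $2M_1$ and $8M_1$ edges. Apply (T2), with $\phi$ a small constant times $\epsilon/\log^3M_1$, so that the number $Z$ of cut edges is at most $\epsilon M_1/5$.

Call $i\in V$ exceptional if more than half of its pendant edges are cut. The exceptional vertices have total $\sigma$-mass at most $2\upsilon Z$. Let $\mathcal P$ consist of these vertices as singletons, and of the other vertices of $V$ grouped by part.

The original edges between different parts weigh at most $\upsilon(M+Z)$. Those incident to exceptional vertices weigh at most $4\upsilon Z$. The sum is at most $2\upsilon\epsilon M_1=\epsilon\sigma(V)$.

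Extend $u$ linearly along the paths and constantly along the pendant edges. Its energy in the unweighted graph is at most $\langle u,\tilde Wu\rangle/(2\upsilon)$. A nonexceptional vertex $i$ has degree at least $\sigma_i/(2\upsilon)$ in its part. By Cheeger's inequality in each part, the left side of (2.2) is at most $2\phi^{-2}\langle u,\tilde Wu\rangle$. □

Multiplication by the indicator of a set can greatly increase the energy. The next inequality, of Caccioppoli type, provides better cutoff functions. We denote by $\mathcal E_\Omega$ the energy restricted to the edges with at least one endpoint in $\Omega$.

**Lemma 2.2.** *Let $g\in\mathbb R^V$ be nonnegative, with $|(Lg)_i|\le2\ell\sigma_i$ for all $i$. Put $\Omega=\{g<\frac12\}$ and $\chi=\min\{1,(2-4g)_+\}$. Then*

$$\mathcal E(\chi v)\le34\,\mathcal E_\Omega(v)+64\ell\sum_{i\in\Omega}\sigma_iv_i^2,\qquad\forall v\in\mathbb R^V.$$

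*Proof.* Let $\varphi=(\frac12-g)_+$. Then $0\le\varphi\le\frac12$, and $(L\varphi)_i\le-(Lg)_i\le2\ell\sigma_i$ on $\Omega$. On each edge, let $\nabla$ denote the difference and a bar the mean of the two endpoint values. Put

$$X=\sum w\,(\nabla\varphi)^2\,\overline{v^2},\qquad Y=\sum_{i\in\Omega}\sigma_iv_i^2.$$

We have $\nabla(\varphi v^2)=\overline{v^2}\,\nabla\varphi+2\bar\varphi\,\bar v\,\nabla v$ and $\bar v^2\le\overline{v^2}$. Hence

$$\ell Y\ge\langle\varphi v^2,L\varphi\rangle=X+2\sum w\,\bar\varphi\,\bar v\,\nabla\varphi\,\nabla v\ge X-\sqrt{X\mathcal E_\Omega(v)},$$

which gives $X\le2\ell Y+\mathcal E_\Omega(v)$. Finally, $\nabla(\chi v)=\bar\chi\nabla v+\bar v\nabla\chi$ and $|\nabla\chi|\le4|\nabla\varphi|$, so that $\mathcal E(\chi v)\le2\mathcal E_\Omega(v)+32X$. □

For a positive vector $\mu$ define

$$[v]_\mu^2=\mathcal E(v)+\sum_i\mu_iv_i^2.$$

The following lemma builds one level of the hierarchy. It covers most of the mass by cutoff functions and lowers the mass wherever the covering is complete.

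**Lemma 2.3.** *Let $2\le k\le3N$ and $N^{-3}\le\mu_i\le\kappa$, and put $\sigma=\mu/k$. With probability at least $1-1/(n\ell)$, one finds in $m(k\ell)^{O(1)}$ operations:*

- *a partition $\mathcal P$ of $V$;*
- *nonnegative functions $\chi_a$, $a\in\mathcal P\cup\{*\}$, with sum $1$, where the $\chi_U$, $U\in\mathcal P$, have disjoint supports;*
- *a vector $\mu'$ with $\sigma\le\mu'\le\mu$ and $\mu'(V)\le2\mu(V)/k$.*

*With $\gamma=343\ell$ and $\omega=(k\ell)^{O(1)}$, they satisfy, for all $u,v\in\mathbb R^V$,*

$$\sum_a[\chi_av]_\lambda^2\le\gamma[v]_\lambda^2\qquad\text{for every vector }\lambda\ge\mu',\tag{2.3}$$

$$[\chi_*v]_\mu^2\le\gamma[v]_{\mu'}^2,\tag{2.4}$$

$$\sum_{U\in\mathcal P}[\chi_U(u-u_U)]_\mu^2\le\omega\,\mathcal E(u).\tag{2.5}$$

*Proof.* i) *The partition.* Let

$$\Sigma=\operatorname{diag}(\sigma),\qquad P=(L+\Sigma)^{-1}\Sigma,\qquad W=\Sigma-\Sigma P.$$

The matrix $P$ is nonnegative with row sums $1$, and $\Sigma P$ is symmetric. Write $P(i,U)=\sum_{j\in U}P_{ij}$. If a new vertex is joined to each $i$ by an edge of weight $\sigma_i$, then $W$ is the Schur complement onto the new vertices. Thus

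$$\tfrac12\sum_{i,j}\sigma_iP_{ij}(u_i-u_j)^2=\langle u,Wu\rangle=\min_v\Big\{\mathcal E(v)+\sum_i\sigma_i(u_i-v_i)^2\Big\}\le\mathcal E(u).\tag{2.6}$$

Compute $\tilde W$ by (T1). Since $\tilde W_{ii}\le2W_{ii}\le2\sigma_i$, we can apply Lemma 2.1 with $\epsilon=1/(32k\ell)$. We obtain

$$\sum_U\sum_{i\in U}\sigma_i(1-P(i,U))=\sum_U\langle1_U,W1_U\rangle\le4\epsilon\,\sigma(V),\tag{2.7}$$

$$\sum_U\sum_{i\in U}\sigma_i(u_i-u_U)^2\le(k\ell)^{O(1)}\mathcal E(u).\tag{2.8}$$

ii) *The functions $\chi_a$.* Give the sets $U$ distinct codes $z(U)\in\{0,1\}^\ell$, and consider

$$\vartheta_i^\circ=\sum_UP(i,U)\,z(U)\in[0,1]^\ell.$$

Each of the $\ell$ coordinates of $\vartheta^\circ$ has the form $P1_S$ for some $S\subset V$, and $LP1_S=\Sigma(1_S-P1_S)$. The condition number of $L+\Sigma$ is $N^{O(1)}$. By (T3) and truncation we can therefore compute $\vartheta_i\in[0,1]^\ell$ with error at most $\min\{1/(8\ell),\min_j\sigma_j/\kappa\}$ in every entry. Each coordinate of $\vartheta$ then satisfies $|L\vartheta|\le2\sigma$.

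Put $g_U(i)=\|\vartheta_i-z(U)\|_1$. On the unit cube, the $1$-norm distance to a vertex is an affine function with coefficients $\pm1$. Consequently $|Lg_U|\le2\ell\sigma$ and

$$1-P(i,U)-\tfrac18\le g_U(i)\le\ell\,(1-P(i,U))+\tfrac18.\tag{2.9}$$

Define $\Omega_U$ and $\chi_U$ from $g_U$ as in Lemma 2.2. The sets $\Omega_U$ are disjoint, because distinct codes have distance at least $1$. The only candidate for a set containing $i$ is found by rounding $\vartheta_i$. Let $\chi_*=1-\sum_U\chi_U$, and put

$$\mu'_i=\mu_i\quad\text{if }\chi_*(i)>0,\qquad\mu_i'=\sigma_i\quad\text{otherwise.}$$

If $i\in U$ and $\chi_*(i)>0$, then $g_U(i)>\frac14$, so $1-P(i,U)>1/(8\ell)$ by (2.9). By (2.7), such vertices carry at most the fraction $32\ell\epsilon=1/k$ of the mass. Hence $\mu'(V)\le2\mu(V)/k$.

iii) *The inequalities.* An edge meets at most two of the sets $\Omega_U$. Lemma 2.2 gives

$$\sum_U\mathcal E(\chi_Uv)\le68\,\mathcal E(v)+64\ell\sum_i\sigma_iv_i^2,$$

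and for the same reason $\mathcal E(\chi_*v)\le2\mathcal E(v)+4\sum_U\mathcal E(\chi_Uv)$. Thus $\sum_a\mathcal E(\chi_av)\le342\ell\,[v]_\sigma^2$. Together with $\sum_a\chi_a^2\le1$, this proves (2.3). Inequality (2.4) follows, since $\mu=\mu'$ on the support of $\chi_*$.

For $i\in\Omega_U$, (2.9) gives $P(i,U)>\frac38$. Therefore

$$(u_i-u_U)^2\le\tfrac{16}3\sum_{j\in U}P_{ij}\big((u_i-u_j)^2+(u_j-u_U)^2\big).$$

Multiply by $\sigma_i$ and sum. Using $\sum_i\sigma_iP_{ij}=\sigma_j$, (2.6) and (2.8), we get

$$Y:=\sum_U\sum_{i\in\Omega_U}\sigma_i(u_i-u_U)^2\le(k\ell)^{O(1)}\mathcal E(u).$$

By Lemma 2.2 with $v=u-u_U$, the left side of (2.5) is at most $68\,\mathcal E(u)+(64\ell+k)Y$. This proves (2.5).

Taking $\delta=1/(4n\ell^2)$ in the $\ell+1$ uses of (T1) and (T3) gives the stated probability and cost. □

Consider now a rooted tree. Each node $\nu$ other than the root has a parent $\nu^-$ and a conductance $c_\nu>0$. Vectors $x$ are indexed by these nodes, and the value at the root is $0$. The positive definite matrix $T$ of the tree is defined by

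$$\|x\|_T^2=\sum_\nu c_\nu(x_\nu-x_{\nu^-})^2.$$

**Theorem 2.1.** *Let $G$ satisfy (1.2) and let $1\le p\le\ell$ be an integer. There is $q=N^{O(1/p)}(\log N)^{O(p)}$ such that the following objects are found in $mq$ operations, with probability at least $1-1/n$.*

*a) A tree of depth at most $p+1$, with at most $2^{p+2}n$ nonroot nodes and with $\sum_\nu c_\nu\le N^{O(1)}\min_\nu c_\nu$.*

*b) For each leaf $\nu$, an index $i_\nu\in\{1,\dots,n\}$, a sign $\eta_\nu$ and a weight $\theta_\nu>0$. Each index occurs at no more than $2^{p+1}$ leaves, whose weights sum to $1$.*

*c) A linear map $R$ from $\mathbb R^n$ to vectors on the tree, with $(Ru)_\nu=\eta_\nu u_{i_\nu}$ at every leaf. Both $R$ and $R^t$ can be applied in $O(2^pn)$ operations.*

*Define $(Ex)_i=\sum\theta_\nu\eta_\nu x_\nu$, the sum being over the leaves with $i_\nu=i$. Then $ER=I$ and*

$$\|Ex\|_G\le\|x\|_T\quad\forall x,\qquad\|Ru\|_T^2\le q\,\|u\|_G^2\quad\forall u.\tag{2.10}$$

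*Proof.* i) *The levels.* Let $k=\lceil2N^{1/p}\rceil$ and $\mu^0_i=\kappa$. For $s=1,\dots,p$, apply Lemma 2.3 to $\mu^{s-1}$, obtaining $\mathcal P_s$, $\chi^s_a$ and $\mu^s$. This is allowed because $\mu_i^s\ge k^{-p}\ge N^{-3}$. At the end,

$$\mu^p(V)\le2n\kappa(2/k)^p\le1.$$

Add a level $0$, in which $\mathcal P_0$ consists of the singletons and $\chi^0_U=1_U$. Inequality (2.3) holds there for $\lambda\ge\mu^0$, since $L_{ii}\le\kappa$. Also $\chi_U^0(u-u_U)=0$.

ii) *The tree.* A node of level $s$ is a word $\nu=(a_p,\dots,a_s)$, with $a_s\in\mathcal P_s$ and $a_j\in\mathcal P_j\cup\{*\}$ for $j>s$, for which

$$\psi_\nu=\chi^p_{a_p}\cdots\chi^s_{a_s}$$

is not identically zero. The root is the empty word. The parent of a word is obtained by deleting its last letter and then all trailing symbols $*$.

Each level is a partition of unity. Hence the leaves are the nodes of level $0$, each $\psi_\nu$ is the sum of the functions of the leaves below $\nu$, and the functions of all leaves sum to $1$. For a leaf ending in $\{y\}$ put

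$$i_\nu=|y|,\qquad\eta_\nu=\operatorname{sign}y,\qquad\theta_\nu=\psi_\nu(y)/2.$$

A vertex of $V$ lies in the supports of at most $2^{p-s}$ functions $\psi_\nu$ of level $s$, and so of fewer than $2^{p+1}$ in all. Set

$$c_\nu=2^{p+2}\mathcal E(\psi_\nu)+\frac1{2^{p+2}n}.$$

Since $\mathcal E(\psi_\nu)\le n\kappa$, statements a) and b) follow.

If $\nu$ ends in $U\in\mathcal P_s$, let $(Ru)_\nu=u_U$, the mean being the one used at level $s$. This gives c) and $ER=I$. An edge meets at most $2^{p+2}$ supports, so all these objects are computed within the stated cost.

iii) *The first inequality.* We have $Ex=v^{\rm odd}$, where

$$v=\sum_{\nu\text{ leaf}}x_\nu\psi_\nu=\sum_\nu(x_\nu-x_{\nu^-})\psi_\nu.$$

By the Cauchy–Schwarz inequality on each edge,

$$\mathcal E(v)\le2^{p+2}\sum_\nu\mathcal E(\psi_\nu)(x_\nu-x_{\nu^-})^2\le\|x\|_T^2.$$

Now use (2.1).

iv) *The second inequality.* Fix an odd $u$. Regard the root as the only set $U'$ of a level $p+1$, with $\chi^{p+1}_{U'}=1$ and $u_{U'}=0$. Inequality (2.5) holds at this level with $\mu=\mu^p$ and $\omega\ge2$, because $\mu^p(V)\le1$ and $G\succeq I$.

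Fix $0\le s<t\le p+1$. Let $\sum'$ run over the nodes $\nu$ of level $s$ whose parent has level $t$. If $\nu$ ends in $U$ and $\nu^-$ in $U'$, then

$$\mathcal E(\psi_\nu)(u_U-u_{U'})^2\le2\,\mathcal E\big(\psi_\nu(u-u_U)\big)+2\,\mathcal E\big(\psi_\nu(u-u_{U'})\big).\tag{2.11}$$

The first term vanishes if $s=0$. Otherwise, start from (2.5) at level $s$ and insert the factors of levels $s+1,\dots,p$ one at a time. Each insertion is controlled by (2.3) with $\lambda=\mu^{s-1}$, which is admissible because the masses decrease. This gives

$${\sum}'\mathcal E\big(\psi_\nu(u-u_U)\big)\le\gamma^p\omega\,\mathcal E(u).$$

For the second term, start from (2.5) at level $t$, and insert the factors of levels $t+1,\dots,p$ by (2.3) with $\lambda=\mu^{t-1}$. The factors of levels $t-1,\dots,s+1$ are all of type $\chi_*$. Inserting them in this order by (2.4), we pass from the norm $[\cdot]_{\mu^{t-1}}$ to the norm $[\cdot]_{\mu^s}$. Finally insert the factor of level $s$ by (2.3) with $\lambda=\mu^s$. This gives

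$${\sum}'\mathcal E\big(\psi_\nu(u-u_{U'})\big)\le\gamma^{p+1}\omega\,\mathcal E(u).$$

The constant term of $c_\nu$ contributes at most $4\|u\|_\infty^2\le4\mathcal E(u)$ to $\|Ru\|_T^2$. Summing (2.11) over $s$ and $t$, we conclude that

$$\|Ru\|_T^2\le\big(2^{p+4}(p+1)^2\gamma^{p+1}\omega+4\big)\|u\|_G^2.\qquad\square$$

**Remark 2.1.** The large constant $\omega$ occurs only once in $q$, because (2.5) is always applied to the original vector $u$. Only logarithmic factors are multiplied from level to level. This is what permits a large ratio $k$ and hence a small depth.

## 3. On the cost of the projection method.

From now on the components of vectors belong to $\mathbb R^d$. The inequalities (2.10) remain true, coordinate by coordinate. We begin with an inexact form of the ellipsoid method for monotone problems [16].

**Lemma 3.1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be strongly monotone with modulus $1$ and Lipschitz with constant $\Lambda$. Suppose that its zero $z$ satisfies $\|z-z^0\|\le\varrho$, and that $F$ can be evaluated with error at most $\delta\in(0,\varrho]$. Then*

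$$O\big(d^2\log(4\Lambda\varrho/\delta)\big)$$

*steps suffice to find $y$ with $\|y-z\|\le4\Lambda\delta$. Each step uses $O(d^2)$ operations and at most one evaluation. The point $y$ and all evaluation points are within $\varrho+\delta$ of $z^0$.*

*Proof.* Run the central cut ellipsoid method [14], or bisection if $d=1$, from the ball of radius $\varrho+\delta$ about $z^0$. If the centre $y$ is outside this ball, cut with $y-z^0$. Otherwise compute an approximation $g$ of $F(y)$.

If $\|g\|\le3\Lambda\delta$, stop. In this case $\|y-z\|\le\|F(y)\|\le4\Lambda\delta$.

If not, then $\|y-z\|>2\delta$, so that

$$\langle g,y-z\rangle\ge\tfrac12\|y-z\|^2,\qquad\|g\|\le2\Lambda\|y-z\|,$$

and we cut with $g$. Every cut retains the ball of radius $\delta/(2\Lambda)$ about $z$. Each step multiplies the volume by at most $e^{-1/(2d+2)}$, and the bound follows. □

**Lemma 3.2.** *Let $T$ be the matrix of a tree of depth $H$, and let $\Lambda=\max\{2,\sum c_\nu/\min c_\nu\}$. Let $\tilde A$ act nodewise, by a maximal monotone operator at each leaf and by zero elsewhere. Let $x^*$ solve*

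$$Tx+\tilde A(x)\ni r.$$

*From any $x^0$ one computes $x$ with $\|x-x^*\|_T\le\frac12\|x^0-x^*\|_T$, using $(2dH\log_2\Lambda)^{O(H)}$ operations per node and as many resolvent evaluations per leaf.*

*Proof.* i) *Elimination.* Proceeding from the leaves, define

$$S_\nu(y)=(I+B_\nu)^{-1}(y+r_\nu/c_\nu).$$

Here $B_\nu=\tilde A_\nu/c_\nu$ at a leaf, and at any other node

$$B_\nu(z)=\sum_{\tau^-=\nu}\frac{c_\tau}{c_\nu}\big(z-S_\tau(z)\big).$$

If $S_\tau$ is a resolvent, then $I-S_\tau$ is monotone and nonexpansive. By induction, every $S_\nu$ is the resolvent of a maximal monotone operator, and so is nonexpansive. Substitution shows that $x^*_\nu=S_\nu(x^*_{\nu^-})$. At an interior node, $S_\nu(y)$ is the zero of

$$F_{\nu,y}(z)=z+B_\nu(z)-y-r_\nu/c_\nu,$$

which is strongly monotone with modulus $1$ and Lipschitz with constant $\Lambda$.

ii) *Initial radii.* Put $e_\nu=\|x_\nu^0-S_\nu(x^0_{\nu^-})\|$ at the leaves and $e_\nu=\|(Tx^0-r)_\nu\|/c_\nu$ elsewhere. Let $e=\max e_\nu$ and $\Delta=\max\|x_\nu^0-x^*_\nu\|$. The number $e$ is computable, and $e\le2\Lambda\Delta$. If $e=0$, then $x^0=x^*$. Assume $e>0$.

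Let $\xi_\nu=\|S_\nu(x^0_{\nu^-})-x^0_\nu\|$. At an interior node $\xi_\nu\le\|F_{\nu,x^0_{\nu^-}}(x_\nu^0)\|$, whence

$$c_\nu\xi_\nu\le c_\nu e+\sum_{\tau^-=\nu}c_\tau\xi_\tau.$$

It follows that $\xi_\nu\le\Lambda e$ at all nodes, and therefore

$$\|S_\nu(y)-x_\nu^0\|\le\|y-x^0_{\nu^-}\|+\Lambda e.\tag{3.1}$$

iii) *Recursion.* Put $\epsilon_s=e\,(4\Lambda^2)^{-s-1}$. At a node of depth $s$, we evaluate $S_\nu(y)$ within $\epsilon_s$ for arguments satisfying

$$\|y-x^0_{\nu^-}\|\le2(s-1)\Lambda e.$$

At a leaf the evaluation is exact. Elsewhere we apply Lemma 3.1 to $F_{\nu,y}$ with

$$z^0=x_\nu^0,\qquad\varrho=(2s-1)\Lambda e,\qquad\delta=\Lambda\epsilon_{s+1}.$$

The radius is valid by (3.1). The evaluation points and the output are within $2s\Lambda e$ of $x_\nu^0$, so they are admissible arguments for the children. One call to each child gives $F_{\nu,y}$ within $\delta$. The output error is at most $4\Lambda\delta=\epsilon_s$.

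A call to a node causes $O(d^2H\log\Lambda)$ ellipsoid steps, and at most that many calls to each child.

iv) *Output.* Descending from the root, let $x_\nu$ be the computed value of $S_\nu(x_{\nu^-})$. Each node is called $(2dH\log_2\Lambda)^{O(H)}$ times in all. By nonexpansiveness,

$$\|x_\nu-x_\nu^*\|\le\sum_{s\ge1}\epsilon_s\le\frac e{8\Lambda^2}\le\frac\Delta{4\Lambda}.$$

Let $c_0=\min c_\nu$. Summing along a path to the root and using $H\le\Lambda$, we have $c_0\Delta^2\le\Lambda\|x^0-x^*\|_T^2$. Hence

$$\|x-x^*\|_T^2\le4\Big(\frac\Delta{4\Lambda}\Big)^2\Lambda c_0\le\tfrac14\|x^0-x^*\|_T^2.\qquad\square$$

We can now prove the main result.

**Theorem 3.1.** *Let $G$ satisfy (1.2), and let $\Gamma$ be given by (1.4). There is a preprocessing of $G$, which takes $m\Gamma$ operations and succeeds with probability at least $1-1/n$, after which the following holds.*

*Let $A_1,\dots,A_n$ be any maximal monotone operators on $\mathbb R^d$, let $r,f^0\in\mathbb R^{nd}$ and $0<\varepsilon<1$, and let $f^*$ solve (1.3). A deterministic algorithm computes $f$ with*

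$$\|f-f^*\|_G\le\varepsilon\|f^0-f^*\|_G,$$

*using at most $m\Gamma\log(2/\varepsilon)$ operations and $\Gamma\log(2/\varepsilon)$ local calls to each $A_i$.*

*Proof.* Apply Theorem 2.1 with

$$p=\Big\lceil\sqrt{\log N/\log(d\log N)}\,\Big\rceil.$$

Put $Q=I-RE$ and

$$\tilde G=E^tGE+Q^tTQ.$$

At each leaf put $\tilde A_\nu(y)=\theta_\nu\eta_\nu A_{i_\nu}(\eta_\nu y)$, and put $\tilde A_\nu=0$ at the other nodes. A resolvent of $\tilde A_\nu$ costs one local call.

The vector $x^*=Rf^*$ solves the transformed problem

$$\tilde Gx+\tilde A(x)\ni E^tr.\tag{3.2}$$

Indeed, $ER=I$ and $QR=0$ give $E^tr-\tilde Gx^*=E^ty$, where $y=r-Gf^*\in A(f^*)$. The vector $E^ty$ vanishes at interior nodes, and at a leaf it equals $\theta_\nu\eta_\nu y_{i_\nu}\in\tilde A_\nu(x_\nu^*)$.

By (2.10), $q\ge1$ and

$$\|x\|_T\le\sqrt q\,\|Ex\|_G+\|Qx\|_T,\qquad\|Qx\|_T\le2\sqrt q\,\|x\|_T.$$

Consequently

$$\frac1{2q}\,T\preceq\tilde G\preceq5q\,T.\tag{3.3}$$

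Apply Dafermos' method to (3.2), with metric $T$ and $\rho=1/(5q)$. Its step $x\mapsto\hat x$ is

$$T(\hat x-x)+\rho\big(\tilde Gx-E^tr+\tilde A(\hat x)\big)\ni0.\tag{3.4}$$

The map $(T+\rho\tilde A)^{-1}T$ is nonexpansive in the $T$-norm. By (3.3),

$$\|\hat x-x^*\|_T\le\Big(1-\frac1{10q^2}\Big)\|x-x^*\|_T.$$

Problem (3.4) has the form treated in Lemma 3.2. Starting at $x$, $O(\log2q)$ applications of that lemma give $x^+$ with

$$\|x^+-\hat x\|_T\le\frac{\|x-\hat x\|_T}{40q^2}\le\frac{\|x-x^*\|_T}{20q^2}.$$

The inexact step thus reduces the error by the factor $1-1/(20q^2)$.

Start from $Rf^0$, whose error is at most $\sqrt q\,\|f^0-f^*\|_G$. After $O(q^2\log(2q/\varepsilon))$ steps return $f=Ex$. The required accuracy follows from $\|f-f^*\|_G\le\|x-x^*\|_T$.

Here $H\le p+1$ and $\log\Lambda=O(\log N)$, and a product with $\tilde G$ costs $O(d(m+2^pn))$ operations. The factor multiplying $m\log(2/\varepsilon)$ in the operation count, and $\log(2/\varepsilon)$ in the number of calls to each $A_i$, is therefore

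$$N^{O(1/p)}(d\log N)^{O(p)}\le\Gamma.\qquad\square$$

We return to the asymmetric problem. Suppose that, for a known $\beta\ge1$ and all $f,g\in\mathbb R^{nd}$,

$$\langle C(f)-C(g),f-g\rangle\ge\|f-g\|_G^2,\qquad\|C(f)-C(g)\|_{G^{-1}}\le\beta\|f-g\|_G.\tag{3.5}$$

Dafermos' method would take $O(\beta^2\log(2/\varepsilon))$ steps. We use instead the reflected step of Malitsky and Tam [17], and repeat their argument so as to include the errors of Theorem 3.1.

**Theorem 3.2.** *Assume (1.2) and (3.5), and suppose that the preprocessing of Theorem 3.1 has succeeded. Let $A$ be as in (1.3), and let $h$ be the unique solution of $C(h)+A(h)\ni0$. In particular, $h$ may be the solution of (1.1). From any $f^0$, and for $0<\varepsilon<1$, one computes $f$ with $\|f-h\|_G\le\varepsilon\|f^0-h\|_G$ in*

$$O(\beta\log(2/\varepsilon))$$

*steps. Each step uses one evaluation of $C$, $O(m\Gamma\log2\beta)$ operations and $O(\Gamma\log2\beta)$ local calls to each $A_i$.*

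*Proof.* Let $\rho=1/(4\beta)$ and $f^{-1}=f^0$. Given $f=f^j$ and $g=f^{j-1}$, define $\hat f$ by

$$G(\hat f-f)+\rho\big(2C(f)-C(g)+A(\hat f)\big)\ni0.\tag{3.6}$$

Using Theorem 3.1, compute $f^{j+1}=\hat f+\xi$ with $\|\xi\|_G\le\frac\rho{64}\|\hat f-f\|_G$. Put

$$\Phi(f,g)=\|f-h\|_G^2-2\rho\langle C(f)-C(g),f-h\rangle+\tfrac14\|f-g\|_G^2.$$

By (3.5),

$$\tfrac12\|f-h\|_G^2+\tfrac18\|f-g\|_G^2\le\Phi(f,g)\le\tfrac32\|f-h\|_G^2+\tfrac38\|f-g\|_G^2.\tag{3.7}$$

Write $a=\|\hat f-h\|_G$ and $a'=\|\hat f-f\|_G$. In (3.6) substitute

$$2C(f)-C(g)=C(\hat f)-\big(C(\hat f)-C(f)\big)+\big(C(f)-C(g)\big),$$

and take the inner product with $2(\hat f-h)$. We use the strong monotonicity of $C+A$ and the estimate

$$2\rho\,|\langle C(f)-C(g),\hat f-f\rangle|\le\tfrac14\big(\|f-g\|_G^2+a'^2\big).$$

This yields

$$\Phi(\hat f,f)+2\rho a^2+\tfrac12a'^2\le\Phi(f,g).$$

By (3.7), $(1+\rho)\Phi(\hat f,f)\le\Phi(f,g)$.

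For the inexact point, (3.5) gives

$$\Phi(f^{j+1},f)-\Phi(\hat f,f)\le\|\xi\|_G\big(\tfrac52a+a'+\tfrac74\|\xi\|_G\big)\le\tfrac\rho2\,\Phi(\hat f,f),$$

since $a^2\le2\Phi(\hat f,f)$ and $a'^2\le8\Phi(\hat f,f)$. Each step therefore multiplies $\Phi$ by at most $(1+\rho/2)/(1+\rho)\le1-\rho/3$. We obtain

$$\|f^j-h\|_G^2\le2\Big(1-\frac1{12\beta}\Big)^j\|f^0-h\|_G^2.\qquad\square$$

We may now compare with [25]. Let $C(f)=Jf+b$, and suppose that

$$G\otimes I_d\preceq J_s\preceq\alpha\,(G\otimes I_d).$$

Then (3.5) holds with $\beta=\alpha\|B\|$. If $\alpha$, $d$ and $\|B\|$ are $n^{o(1)}$ and $\kappa=n^{O(1)}$, the whole problem is solved with $n^{o(1)}\log(2/\varepsilon)$ products with $J$ and Euclidean projections onto $\mathscr K$, and $m^{1+o(1)}\log(2/\varepsilon)$ further operations. For this class, the insensitivity to ill-conditioning found in [25] extends, up to a subpolynomial factor, from the number of steps to the total work.

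**Remark 3.1.** The computed point need not be feasible. A final Euclidean projection makes it feasible and multiplies the error bound by at most $\sqrt\kappa$.

**Remark 3.2.** The bound of Theorem 3.2 still grows with the asymmetry of the coupling between blocks. Monotone terms acting within one block can be included in $A_i$, provided the resolvent is available. They then do not affect $\beta$, however asymmetric they are.

## 4. Examples.

We give two applications and a family that limits the admissible block dimension. All our bounds are asymptotic operation counts. We have not studied rounding errors or carried out experiments.

### 4.1. *Network equilibria*

Let player $i$ choose $f_i\in\mathscr K_i$ so as to minimize

$$\tfrac12a_i\|f_i-b_i\|^2+\tfrac12\sum_{j\ne i}w_{ij}\|f_i-f_j\|^2,$$

where $a_i\ge1$, $w_{ij}\ge0$ and $\sum_jw_{ij}=\sum_jw_{ji}$. The equilibrium solves (1.1) with $J=M\otimes I_d$, where $M_{ii}=a_i+\sum_{j\ne i}w_{ij}$ and $M_{ij}=-w_{ij}$. The matrix $G=M_s$ satisfies (1.2), and $\beta=\|B\|$.

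Suppose that the $a_i$ and $w_{ij}$ are polynomially bounded and that $d=n^{o(1)}$. Theorem 3.2 then needs

$$m^{1+o(1)}\|B\|\log(2\|B\|)\log(2/\varepsilon)$$

operations and local calls, on any graph. The strategy sets may be simplices, as in the example of [8] used in [25], or arbitrary convex sets differing from player to player. For symmetric weights, $\|B\|=1$.

### 4.2. *Elliptic systems with nodal constraints*

Fix a bounded polyhedral domain in $\mathbb R^s$ and a number $d$. Consider continuous piecewise linear $\mathbb R^d$-valued functions on a shape-regular simplicial mesh with $n$ free nodes and element diameters $\delta_\tau\ge n^{-O(1)}$. Scaling to a reference simplex shows that the squared $H^1$ norm is uniformly equivalent to

$$\sum_\tau\Big(\delta_\tau^{s-2}\sum_{i,j\in\tau}\|f_i-f_j\|^2+\delta_\tau^s\sum_{i\in\tau}\|f_i\|^2\Big).$$

Up to normalization this is $\|f\|_G^2$, where $G$ satisfies (1.2) with $m=O(n)$ and $\kappa=n^{O(1)}$. A fixed bounded and coercive bilinear form, symmetric or not, therefore gives $\beta=O(1)$.

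If the form is that of a differential operator, a product with $J$ costs $O(n)$. The discrete variational inequality with arbitrary convex nodal constraints is then solved with $n^{1+o(1)}\log(2/\varepsilon)$ operations and local calls. This holds in every fixed space dimension and needs no hierarchy of meshes. By Korn's inequality it covers the three-dimensional Signorini problem for a partly clamped elastic body with fixed material constants.

### 4.3. *Factors of large dimension*

The following bound adapts the resisting oracle construction for proximal methods in [24].

**Theorem 4.1.** *Let $n$ be even, $d\ge6$ and $D=\lfloor d/2\rfloor$. There is a matrix $G$ satisfying (1.2) with $\kappa=1+4d^2$ for which the following holds. Consider any deterministic method that accesses the factors only through at most $nD/8$ Euclidean projections in total. There are affine subspaces $\mathscr K_i$ on which its output $f$ satisfies*

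$$\|f-h\|_G\ge\tfrac14\|h\|_G>0,$$

*where $h$ is the $G$-projection of the origin onto $\mathscr K$.*

*Proof.* Divide the blocks into $n/2$ uncoupled pairs. On each pair use the quadratic form

$$\|f_1\|^2+\|f_2\|^2+8D^2\|f_1-f_2\|^2.$$

For orthonormal $v_1,\dots,v_D$, depending on the pair, put

$$\mathscr K_1=\{y:\langle v_1,y\rangle=1,\ \langle v_j-v_{j+1},y\rangle=0\text{ for even }j<D\},$$

$$\mathscr K_2=\{y:\langle v_j-v_{j+1},y\rangle=0\text{ for odd }j<D\}.$$

The point $f_1=f_2=\sum v_j$ is feasible, so the pair contributes at most $2D$ to $\|h\|_G^2$. Hence

$$\sum_j|\langle v_j,h_1-h_2\rangle|\le\sqrt D\,\|h_1-h_2\|\le\tfrac12.$$

Following the chain of constraints from $\langle v_1,h_1\rangle=1$, we get $\langle v_j,h_i\rangle\ge\frac12$ for all $j$ and for $i=1,2$.

The normals defining each set are mutually orthogonal. Thus the projection of a point orthogonal to $v_j,\dots,v_D$ depends only on that point and on $v_1,\dots,v_j$. At the $j$-th query to a pair, $j\le D$, choose $v_j$ orthogonal to the earlier vectors and to the first $j$ query points. At the end, choose the remaining vectors orthogonal to all query points of the pair. This is possible because $d\ge2D$, and it makes all answers consistent.

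At least $n/4$ pairs receive at most $D/2$ queries. For these, the remaining vectors can also be taken orthogonal to both output blocks, since $3D/2+1<d$. Each such pair contributes at least $D/4$ to $\|f-h\|_G^2$. Therefore

$$\|f-h\|_G^2\ge nD/16\ge\|h\|_G^2/16.\qquad\square$$

The algorithm of Theorem 3.1 is deterministic once the tree is fixed. For methods of this kind, and for $\kappa=n^{O(1)}$, the condition $d=n^{o(1)}$ is thus both sufficient and, in the worst case, necessary for a bound of $n^{1+o(1)}\log(2/\varepsilon)$ Euclidean projections.
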